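# A two-sided comparison of formulations for packing Steiner trees with three terminals or with terminals on a face

Claude

*Autonomous unpublished manuscript*

In this paper, we bound the distance between the LP-relaxations of the directed and the explicit formulation for packing Steiner trees. Chopra showed that the explicit relaxation is at least as strong. We prove a converse for two classes of nets. In any graph, if each net has at most three terminals, every fractional directed solution yields a fractional packing of trees with at most 12/11 times its traffic on each edge, and 12/11 is best possible. If the graph is planar and the terminals of each net lie on a common face, the factor 1.2965 suffices for nets of any size. For such a net, we show that the directed relaxation equals the simplex relaxation of a multiway cut problem in the planar dual, to which known rounding results apply.

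Keywords: Steiner tree, packing, LP-relaxation, integrality gap, multiway cut.

## 1. Introduction

In this paper, we study how much is lost when a Steiner tree packing problem is relaxed using directed cuts instead of whole trees. The setting is the global routing model of Chopra [10].

Let $G=(V,E)$ be a connected graph whose edges have positive integer capacities $c_e$ and lengths $w_e\ge 0$. We are given *nets* $N_1,\dots,N_k\subseteq V$, each with at least two *terminals*. A *routing* selects a Steiner tree for each net, and the *traffic* on an edge is the number of selected trees containing it. The aim is to minimize first the largest excess of traffic over capacity, and then the total length.

We call $N$ a *face net* if $G$ has a plane drawing with all terminals of $N$ on the boundary of one face. All nets are of this kind in switchbox routing, the application treated by Grötschel et al. [15].

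Chopra [10, theorem 2.4.1] proved that the LP bounds of the undirected, directed and explicit formulations satisfy $V_1\le V_2\le V_3$, and that both inequalities can be strict. A converse to the second inequality requires a bound on the integrality gap of the directed cut relaxation of one net, also called the bidirected cut relaxation.

For $t$ terminals, this gap is at most $2-2/t$, even for the undirected relaxation (Goemans and Bertsimas [13]). Byrka et al. [3] obtained the bound 1.9988 for all $t$, and Paschmanns and Traub [18] lowered it to 1.898. The gap is 1 on series–parallel graphs [12] and at most 73/60 if no two nonterminals are adjacent [14]. Vicari [20] proved the lower bound $6(t-1)/(5t-4)$, and pointed out a connection between his three-terminal instances and the multiway cut problem. These results place the gap for three terminals between 12/11 and 4/3. For face nets, we know of no earlier upper bound below $\min\{2-2/t,\,1.898\}$.

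Our objective is a converse to Chopra's theorem for these two classes. For three terminals we determine the constant, which is 12/11 in arbitrary graphs. For face nets we obtain 1.2965. We do not improve the bound for unrestricted nets. In both classes a shortest Steiner tree can be found in polynomial time (see Erickson et al. [11]), so the issue here is the strength of the directed relaxation.

In section 2, we recall the formulations and state the results. In section 3, we treat nets with three terminals. In section 4, we treat face nets and give a tight three-terminal example. Section 5 lists some open questions.

Each edge $e$ gives rise to two opposite arcs, written $a$ and $a'$. We write $\xi^+$ for $\max\{\xi,0\}$.

## 2. Integer programming formulations

We need only the LP-relaxations of the formulations in [10]. All variables are nonnegative. The variable $u$ measures the excess over capacity, and $M>0$ is a constant with $M\ge k\sum_e w_e$.

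### 2.1. THE UNDIRECTED FORMULATION

There is a variable $x_{i,e}$ for each net and edge. For each node set $X$ that contains some but not all terminals of $N_i$, we require

$$\sum_{e\in\delta(X)}x_{i,e}\ge 1. \tag{2.1}$$

We also require $\sum_i x_{i,e}\le c_e+u$ for each edge. The minimum of $Mu+\sum_{i,e}w_ex_{i,e}$ is $V_1$.

### 2.2. THE DIRECTED FORMULATION

Each net has a root $r_i\in N_i$ and a variable $y_{i,a}$ for each arc. Let $\delta^+(X)$ be the set of arcs leaving $X$. Whenever $r_i\in X$ and $N_i\not\subseteq X$, we require

$$\sum_{a\in\delta^+(X)}y_{i,a}\ge 1. \tag{2.2}$$

Together with $\sum_i(y_{i,a}+y_{i,a'})\le c_e+u$ for each edge, this defines the polyhedron LP2. The minimum of $Mu+\sum_{i,e}w_e(y_{i,a}+y_{i,a'})$ over LP2 is $V_2$.

### 2.3. THE EXPLICIT FORMULATION

There is a variable $z_{ij}$ for each Steiner tree $T_{ij}$ of net $i$, and

$$\sum_j z_{ij}=1\qquad\text{for each } i. \tag{2.3}$$

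Together with $\sum_i\sum_{j:e\in T_{ij}}z_{ij}\le c_e+u$ for each edge, this defines the polyhedron LP3. The minimum of $Mu+\sum_{i,j}w(T_{ij})z_{ij}$ over LP3 is $V_3$.

### 2.4. A TWO-SIDED COMPARISON OF LP-RELAXATIONS

Let $C=\max_e c_e$. For a net $N$ with $t$ terminals, define

$$\rho(N)=\begin{cases}1&\text{if } t=2,\\[2pt] 12/11&\text{if } t=3,\\[2pt] \min\left\{\dfrac{4t-4}{3t-2},\ 1.2965\right\}&\text{if } t\ge4 \text{ and } N \text{ is a face net.}\end{cases}$$

**THEOREM 2.4.1**

Suppose that each net has at most three terminals or is a face net, and let $\rho=\max_i\rho(N_i)$. For every $(y,u)\in\mathrm{LP2}$ there is a vector $z\ge0$ satisfying (2.3) and

$$\sum_{j:e\in T_{ij}}z_{ij}\le\rho(N_i)\,(y_{i,a}+y_{i,a'})\qquad\text{for all } i \text{ and } e. \tag{2.4}$$

Consequently, in addition to $V_1\le V_2\le V_3$, we have

$$V_3+MC\le\rho\,(V_2+MC). \tag{2.5}$$

For three-terminal nets, the constant 12/11 cannot be lowered in (2.4) or (2.5), even if all of them are face nets.

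The term $MC$ converts excess into traffic: if all capacities are equal, then $u+C$ is the traffic allowed on an edge. Section 4.3 shows that the ratio $V_3/V_2$ itself is unbounded.

For one net without capacity constraints, we can also locate the directed bound between the other two. Given a net and lengths $\ell\in\mathbb R^E_+$, let $L_1$ and $L_2$ be the least length of a nonnegative solution of (2.1) and of (2.2), respectively. Let $L_3$ be the least length of a Steiner tree.

**THEOREM 2.4.2**

(a) For a three-terminal net in any graph, $L_2-L_1\ge\frac23(L_3-L_1)$. The constant $\frac23$ is best possible.

(b) For a face net, $L_2-L_1\ge\frac12(L_3-L_1)$.

We prove the two theorems through a series of propositions. The first reduces theorem 2.4.1 to single nets by a standard separation argument (see Carr and Vempala [6]).

**PROPOSITION 2.4.1**

If $L_3\le\rho(N_i)L_2$ for every net $N_i$ and all lengths $\ell\ge0$, then (2.4) and (2.5) hold.

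*Proof*

Fix $(y,u)\in\mathrm{LP2}$ and a net $i$, and put $x_e=y_{i,a}+y_{i,a'}$. Let $P$ be the convex hull of the incidence vectors of the Steiner trees of this net, plus $\mathbb R^E_+$. If $\rho(N_i)x\notin P$, a separating hyperplane gives $\ell\ge0$ with

$$L_3>\rho(N_i)\,\ell x\ge\rho(N_i)L_2,$$

contrary to the assumption. Hence $\rho(N_i)x\in P$, which is (2.4).

The traffic of $z$ on $e$ is at most $\rho(c_e+u)\le c_e+u'$, where $u'=\rho u+(\rho-1)C$. Thus $(z,u')\in\mathrm{LP3}$ and $u'+C=\rho(u+C)$. The length of $z$ is at most $\rho$ times that of $y$. Choosing $(y,u)$ optimal gives (2.5). □

From now on, we fix one net with terminals $s_1,\dots,s_t$, root $s_1$ and lengths $\ell$. Indices of terminals are taken modulo $t$, and $d$ denotes distance under $\ell$. By the max-flow min-cut theorem, $y\ge0$ satisfies (2.2) if and only if it supports a unit flow from $s_1$ to each other terminal separately. In particular, $L_2=L_3$ if $t=2$.

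Define

$$\sigma=\frac12\sum_{j=1}^t d(s_j,s_{j+1}).$$

Take a shortest path from $s_j$ to $s_{j+1}$ for each $j$. Every cut in (2.1) is crossed by at least two of these paths, and any $t-1$ of them connect the net. Therefore

$$L_1\le\sigma\qquad\text{and}\qquad L_3\le(2-2/t)\,\sigma. \tag{2.6}$$

## 3. Nets with three terminals

In this section $t=3$ and $G$ is arbitrary. We bound $L_2$ from below by constructing three potentials on the nodes.

### 3.1. A LOWER BOUND FROM POTENTIALS

The following is the three-terminal case of the simplex embedding bound of Chakrabarty et al. [7].

**PROPOSITION 3.1.1**

Let $\phi_1,\phi_2,\phi_3:V\to\mathbb R$ have constant sum $\kappa$. Suppose that each $\phi_j$ changes by at most $\ell_e$ along each edge $e$. Then

$$L_2\ge\phi_1(s_1)+\phi_2(s_2)+\phi_3(s_3)-\kappa.$$

*Proof*

Let $y$ satisfy (2.2), and let $f^2,f^3$ be unit flows from $s_1$ to $s_2$ and to $s_3$ with $0\le f^j\le y$. Write $\Delta_j(a)$ for the increase of $\phi_j$ along arc $a$. The number $\Delta_2(a)^++\Delta_3(a)^+$ is one of $0$, $\Delta_2(a)$, $\Delta_3(a)$ and $-\Delta_1(a)$, so it is at most $\ell_a$. Hence

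$$\sum_a\ell_ay_a\ \ge\ \sum_{j=2}^3\sum_a f^j_a\Delta_j(a)\ =\ \sum_{j=2}^3\big(\phi_j(s_j)-\phi_j(s_1)\big).$$

The result follows from $\phi_2(s_1)+\phi_3(s_1)=\kappa-\phi_1(s_1)$. □

### 3.2. CONSTRUCTING THE POTENTIALS

Let $s$ be uniform on $[0,1]$, and let $\theta=(\theta_1,\theta_2,\theta_3)$ be a uniformly random permutation of

$$(s,\ 1+s,\ 2-2s).$$

Up to scaling and symmetrization, this is the distribution of the centres of the ball cuts of Karger et al. [16]. They use it to round solutions of a multiway cut relaxation in the plane. We use it to construct a dual solution on a three-dimensional domain.

We have $\theta_1+\theta_2+\theta_3=3$, and each $\theta_j$ has density $1/2$ on $[0,2]$. Given that one coordinate equals $\eta$, each of the other two has the following distribution.

| Probability | $1/3$ | $1/3$ | $1/6$ | $1/6$ |
|---|---|---|---|---|
| Value if $0<\eta<1$ | $1+\eta$ | $2-2\eta$ | $1-\eta/2$ | $2-\eta/2$ |
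| Value if $1<\eta<2$ | $\eta-1$ | $4-2\eta$ | $1-\eta/2$ | $2-\eta/2$ |

Let $K=\{\xi\in\mathbb R^3_+ \mid \xi_1+\xi_2+\xi_3\ge3\}$. For $\xi\in K$, the random set $S=\{j\mid\theta_j<\xi_j\}$ is nonempty with probability one. The *share* of $j$ is $1/|S|$ if $j\in S$, and 0 otherwise. Let $h_j(\xi)$ be its expectation, and define

$$\Phi_j(\xi)=2h_j(\xi)+\frac12(\xi_j-2)^+-\frac14\sum_{i\ne j}(\xi_i-2)^+. \tag{3.1}$$

Then $\Phi_1+\Phi_2+\Phi_3=2$ on $K$. For a fixed permutation, each condition $\theta_j<\xi_j$ compares $s$ with an affine function of $\xi_j$. So each $\Phi_j$ is continuous and piecewise affine, with finitely many pieces.

**PROPOSITION 3.2.1**

In the interior of $K$, outside finitely many planes, each partial derivative of $\Phi_j$ has absolute value at most $1/2$. So does the sum of its three partial derivatives.

*Proof*

By symmetry, take $j=1$. We exclude the finitely many planes on which a comparison made below is a tie. Write the gradient of $\Phi_1$ as $(\alpha,-\beta_2,-\beta_3)$.

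If $\xi_i>2$, then $h_1$ is locally independent of $\xi_i$. So $\alpha=1/2$ if $\xi_1>2$, and $\beta_i=1/4$ if $\xi_i>2$ with $i\in\{2,3\}$.

If $\xi_i<2$, then $\partial(2h_1)/\partial\xi_i$ is the expected change in the share of 1 when $i$ enters $S$, conditioned on $\theta_i=\xi_i$. This is because $\theta_i$ has density $1/2$. For those $i$ with $\xi_i<2$, define

$$\begin{aligned}q_1&=\Pr(\theta_2<\xi_2,\ \theta_3<\xi_3\mid\theta_1=\xi_1),\\ q_2&=\Pr(\theta_3<\xi_3\mid\theta_2=\xi_2),\\ q_3&=\Pr(\theta_2<\xi_2\mid\theta_3=\xi_3).\end{aligned}$$

If $\theta_1=\xi_1$, then $\theta_2+\theta_3<\xi_2+\xi_3$, so 2 or 3 is already in $S$. On entering, index 1 receives share $1/3$ if both are present, and $1/2$ otherwise. When index 2 enters, the share of 1 falls by at most $1/6$ if $3\in S$, and by at most $1/2$ otherwise. The same holds with 2 and 3 exchanged. Thus

$$\alpha=\frac12-\frac{q_1}6\quad\text{if }\xi_1<2,\qquad\quad 0\le\beta_i\le\frac12-\frac{q_i}3\quad\text{if }\xi_i<2\quad(i=2,3). \tag{3.2}$$

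In all cases $1/3\le\alpha\le1/2$ and $0\le\beta_i\le1/2$. It remains to show that

$$\beta_2+\beta_3-\alpha\le\frac12. \tag{3.3}$$

This is immediate if $\alpha=1/2$. If $\xi_2>2$ or $\xi_3>2$, the left side is at most $1/4+1/2-1/3<1/2$. We may therefore assume that all coordinates are below 2 and that $q_1>0$. By symmetry, assume also that $\xi_2>\xi_3$. By (3.2), it suffices to prove $q_2+q_3\ge1/2$.

For any two entries of $(s,1+s,2-2s)$, twice the larger plus the smaller is at least 2. Since $q_1>0$, it follows that $2\xi_2+\xi_3>2$. Hence the table value $1-\xi_3/2$ is less than $\xi_2$, and contributes $1/6$ to $q_3$. Another $1/3$ is obtained as follows.

- If $\xi_2<1$, the value $2-2\xi_2$ is less than $\xi_3$ and contributes to $q_2$.
- If $1<\xi_2<1+\xi_3$, the value $\xi_2-1$ is less than $\xi_3$ and contributes to $q_2$.
- If $\xi_2>1+\xi_3$, then $\xi_3<1$, and the value $1+\xi_3$ contributes to $q_3$.

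This proves (3.3). □

**PROPOSITION 3.2.2**

For every three-terminal net, $L_2\ge\frac13\sigma+\frac23L_3$.

*Proof*

For a node $v$ and $\{i,j,l\}=\{1,2,3\}$, define the detour

$$\xi_j(v)=d(s_i,v)+d(v,s_l)-d(s_i,s_l)\ge0.$$

At $s_j$ only the coordinate $\xi_j$ can be nonzero, and $\sum_j\xi_j(s_j)=2\sigma$. Shortest paths from any node $v$ to the three terminals connect the net, so

$$\xi_1(v)+\xi_2(v)+\xi_3(v)\ge2(L_3-\sigma). \tag{3.4}$$

Along an edge $e$, the three distances to the terminals change by a vector $\delta\in[-\ell_e,\ell_e]^3$. Then $\xi$ changes by

$$(\delta_2+\delta_3,\ \delta_1+\delta_3,\ \delta_1+\delta_2).$$

At the vertices of the cube, this vector is $\pm2\ell_e$ times a unit coordinate vector or $\pm2\ell_e(1,1,1)$. So a gradient satisfying the bounds of proposition 3.2.1 has inner product at most $\ell_e$, in absolute value, with the change in $\xi$.

Suppose first that $L_3\le\sigma$. The functions $\phi_j=\frac12\xi_j-\frac14\sum_{i\ne j}\xi_i$ have such gradients and sum to zero. Proposition 3.1.1 gives $L_2\ge\sigma$, which suffices.

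Otherwise, scale the lengths so that $L_3-\sigma=3/2$. By (3.4), $\xi(v)\in K$ for all $v$. Put $\phi_j(v)=\Phi_j(\xi(v))$. The set $K$ is convex and is covered by finitely many closed pieces on which $\Phi_j$ is affine, with a gradient as in proposition 3.2.1. Hence $\phi_j$ changes by at most $\ell_e$ along $e$.

At $s_j$ we have $\xi_j\ge3$ and $S=\{j\}$, so (3.1) gives $\phi_j(s_j)=1+\xi_j(s_j)/2$. By proposition 3.1.1 with $\kappa=2$,

$$L_2\ge3+\sigma-2=\sigma+\frac23(L_3-\sigma).\qquad\square$$

By (2.6), $\sigma\ge L_1$ and $\sigma\ge\frac34L_3$. The first inequality turns proposition 3.2.2 into the bound of theorem 2.4.2(a). The second gives

$$L_3\le\frac{12}{11}L_2. \tag{3.5}$$

## 4. Face nets

Now let $t$ be arbitrary and the net a face net. Draw $G$ in a closed disc so that it meets the boundary circle exactly in the terminals, numbered $s_1,\dots,s_t$ clockwise from the root.

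### 4.1. A MULTIWAY CUT FORMULATION

The drawing divides the disc into *regions*. Let $R_j$ be the region adjacent to the part of the circle between $s_j$ and $s_{j+1}$. These $t$ regions are distinct because $G$ is connected. The *region graph* $H$ has the regions as nodes. For each edge $e$ of $G$, it has an edge of weight $\ell_e$ joining the regions on the two sides of $e$.

A *placement* assigns to each region $F$ a point $p(F)\in\mathbb R^t_+$ with coordinate sum 1, such that $p(R_j)$ is the $j$th unit vector. For an edge $e$ between regions $F$ and $F'$, put

$$\lambda_e(p)=\frac12\sum_{j=1}^t|p_j(F)-p_j(F')|.$$

The *cost* of $p$ is $\sum_e\ell_e\lambda_e(p)$. Integer placements describe the multiway cuts of $H$ that separate $R_1,\dots,R_t$. Minimizing over all placements is the simplex relaxation of Călinescu et al. [4].

The correspondence between such cuts and Steiner trees is well known (see Chen and Wu [8]). In the Euclidean plane, Carioni and Pluda [5] compare the associated notions of calibration. We show that in a plane graph the two relaxations coincide. The main step, part (b) below, uses a noncrossing property of shortest paths from the boundary of a face, of the kind exploited by Klein [17].

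We use the standard description of planar flows by potentials. A function $\pi$ on the regions defines a net flow

$$f(a)=\pi(\mathrm{left}(a))-\pi(\mathrm{right}(a)),\qquad f(a')=-f(a). \tag{4.1}$$

This flow is conserved at nonterminals, and its net inflow at $s_j$ is $\pi(R_{j-1})-\pi(R_j)$. Conversely, every net flow conserved at nonterminals has this form. Both statements follow by closing the flow along the circle, since the circulations of a plane graph are exactly the differences of face potentials.

**PROPOSITION 4.1.1**

(a) For every placement $p$, there is a solution $y\ge0$ of (2.2) with $y_a+y_{a'}\le\lambda_e(p)$ for all $e$.

(b) For every solution $y\ge0$ of (2.2), there is a placement $p$ with $\lambda_e(p)\le y_a+y_{a'}$ for all $e$.

Both constructions preserve integrality. Hence $L_2$ is the least cost of a placement, and $L_3$ is the least cost of an integer placement.

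*Proof*

(a) For $q=1,\dots,t$, let $f^q$ be given by (4.1) with $\pi=\sum_{j<q}p_j$. Then $f^1=0$, and $f^q$ is a unit flow from $s_1$ to $s_q$ for $q\ge2$. So $y_a=\max_qf^q(a)$ is nonnegative and satisfies (2.2). Moreover,

$$y_a+y_{a'}=\max_qf^q(a)-\min_qf^q(a).$$

The right side is the absolute value of a sum of consecutive coordinates of $p(F)-p(F')$, where $F$ and $F'$ are the two sides of $e$. All coordinates of this vector sum to zero, so the value is at most $\lambda_e(p)$.

(b) Form a digraph on the regions. For each arc $a$ of $G$, include an arc of length $y_a$ from $\mathrm{left}(a)$ to $\mathrm{right}(a)$. Add *rim arcs* $(R_j,R_{j-1})$ of length 0 for $j=2,\dots,t$, and $(R_1,R_t)$ of length 1. This digraph is strongly connected. It can be drawn in the disc without crossings, with $R_1,\dots,R_t$ in this order on the circle and the rim arcs along the circle.

Let $D_j(F)$ be the distance from $R_j$ to $F$ in this digraph. We claim that

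$$D_j(R_q)=\begin{cases}0&\text{if } q\le j,\\ 1&\text{if } q>j.\end{cases} \tag{4.2}$$

The rim arcs give the upper bounds. For $q>j$, take a unit flow from $s_1$ to $s_q$ supported by $y$. Its potential $\pi$ can be normalized to be 1 on $R_1,\dots,R_{q-1}$ and 0 on $R_q,\dots,R_t$. Along every arc of the digraph, including the rim arcs, $\pi$ decreases by at most the length of the arc. Hence $D_j(R_q)\ge1$, which proves (4.2).

Define

$$p_1=1+D_t-D_1,\qquad p_j=D_{j-1}-D_j\quad(j=2,\dots,t).$$

These functions sum to 1, and the triangle inequality for the rim arcs makes them nonnegative. By (4.2), $p$ is a placement. It is integer if $y$ is.

Now fix an edge $e$, let $F=\mathrm{left}(a)$ and $F'=\mathrm{right}(a)$, and put $\delta_j=D_j(F')-D_j(F)$. With indices modulo $t$, we have

$$-y_{a'}\le\delta_j\le y_a,\qquad p_j(F')-p_j(F)=\delta_{j-1}-\delta_j. \tag{4.3}$$

We show that for every real $\eta$, the indices with $\delta_j>\eta$ are cyclically consecutive. If they are not, there are indices $i,j,i',j'$ in this cyclic order with

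$$\delta_i,\delta_{i'}>\eta\ge\delta_j,\delta_{j'}.$$

Take shortest paths from $R_i$ and $R_{i'}$ to $F$, and from $R_j$ and $R_{j'}$ to $F'$. The union of the first two paths and the union of the last two are connected, and they join alternating pairs of points on the circle. So they share a node. Without loss of generality, it lies on the paths from $R_i$ and $R_j$. Exchanging the ends of these paths at that node gives

$$D_i(F')+D_j(F)\le D_i(F)+D_j(F').$$

This says $\delta_i\le\delta_j$, a contradiction.

The cyclic sequence $\delta_1,\dots,\delta_t$ therefore crosses each level at most twice. Integrating over the levels and using (4.3), we get

$$\lambda_e(p)=\frac12\sum_{j=1}^t|\delta_{j-1}-\delta_j|\le\max_j\delta_j-\min_j\delta_j\le y_a+y_{a'}.$$

The last assertion follows because the least length of an integer solution of (2.2) is $L_3$. □

### 4.2. OBTAINING THE BOUNDS

Proposition 4.1.1 lets us apply any rounding result for the simplex relaxation. Sharma and Vondrák [19] prove the following, with a computer-verified constant. For any nonnegatively weighted graph, any number of terminals and any placement, there is a multiway cut whose weight is at most 1.2965 times the cost of the placement. Thus, for every face net,

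$$L_3\le1.2965\,L_2. \tag{4.4}$$

The next bound needs no computer. Its proof rearranges the exponential clocks analysis of Buchbinder et al. [2], and the ratio (4.7) is the one they obtain for multiway cut.

**PROPOSITION 4.2.1**

For every face net, with the terminals in clockwise order, $\sigma+L_3\le2L_2$.

*Proof*

Let $p$ be a placement of cost $L_2$. Take independent exponential variables $Z_1,\dots,Z_t$ of mean 1. Give a point $\mu$ of the simplex the label $j$ that minimizes $Z_j/\mu_j$, where $Z_j/0=\infty$. Label $j$ has probability $\mu_j$. Labelling each point $p(F)$ in this way gives an integer placement.

We claim that two points $\mu,\mu'$ receive different labels with probability at most

$$\sum_{j=1}^t\Big(|\mu_j-\mu'_j|-\frac12|\mu_j^2-\mu_j'^2|\Big). \tag{4.5}$$

Suppose first that $\mu'$ arises from $\mu$ by moving an amount $\varepsilon$ from coordinate $j$ to coordinate $i$. Both points receive label $i$ with probability $\mu_i$, and both receive label $j$ with probability $\mu_j-\varepsilon$. For any other $l$, both receive label $l$ with probability $\mu_l/(1+\varepsilon)\ge(1-\varepsilon)\mu_l$. So the labels differ with probability at most $\varepsilon(2-\mu_i-\mu_j)$, which equals (4.5).

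In general, $\mu'$ can be reached from $\mu$ by finitely many such moves, with each coordinate changing monotonically. The $j$th term of (4.5) is $\big|\int_{\mu_j}^{\mu'_j}(1-\eta)\,d\eta\big|$, so (4.5) is additive along these moves. This proves the claim.

For each $j$, define

$$Q_j=\sum_e\ell_e\,|p_j(F)^2-p_j(F')^2|,$$

where $F$ and $F'$ are the two sides of $e$. By (4.5) and proposition 4.1.1,

$$L_3\le2L_2-\frac12\sum_jQ_j. \tag{4.6}$$

The potential $p_j^2$ is 1 on $R_j$ and 0 on every other $R_i$. By (4.1), it defines a unit flow from $s_j$ to $s_{j+1}$ of length $Q_j$. Hence $Q_j\ge d(s_j,s_{j+1})$, and (4.6) gives the result. □

Together with (2.6), this proves theorem 2.4.2(b) and gives

$$L_3\le\frac{4t-4}{3t-2}\,L_2. \tag{4.7}$$

Inequalities (3.5), (4.4) and (4.7), with proposition 2.4.1, prove (2.4) and (2.5).

*Remark 4.2.1*

The undirected formulation admits no such bounds. If the net consists of all nodes of a cycle with $t$ unit edges, then $L_1\le t/2$ and $L_3=t-1$.

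### 4.3. A TIGHT EXAMPLE

It remains to show that the three-terminal constants are best possible. We use the lower bound of Karger et al. [16]; the same gap was found independently by Cheung et al. [9].

Divide each side of a triangle into $3n$ parts, and let $H_n$ be the resulting triangular grid. Placing its nodes at their barycentric coordinates stretches each edge to $\lambda_e=1/(3n)$. Karger et al. give nonnegative weights $\ell$ on $H_n$ for which this placement costs $11n+1$, while every cut separating the three corners has weight at least $12n$.

Construct $G_n$ with one node inside each small triangle, one terminal beyond each side of the large triangle, and one edge across each edge of $H_n$. The terminals form a face net $N$ whose region graph is $H_n$. By proposition 4.1.1, every Steiner tree has $\ell$-length at least $12n$, and (2.2) has a solution with $y_a+y_{a'}\le1/(3n)$ on every edge. Also, $\sum_e\ell_e=3n(11n+1)$.

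Now take $k=3n$ copies of $N$, and set $c_e=w_e=1$ for all $e$. Using $y$ for each copy gives a point of LP2 with $u=0$. Hence $V_2\le|E|\le M/k$.

For any $(z,u)\in\mathrm{LP3}$, multiply the capacity constraint of each edge $e$ by $\ell_e$ and add. This gives

$$3n\cdot12n\le(1+u)\cdot3n(11n+1).$$

Since $C=1$, we obtain

$$\frac{V_3+MC}{V_2+MC}\ \ge\ \frac{12n}{11n+1}\cdot\frac{3n}{3n+1},$$

which tends to 12/11. So the constant cannot be lowered in (2.5), nor in (2.4), which implies it. This completes the proof of theorem 2.4.1. The same instances have $V_3/V_2\ge3n(n-1)/(11n+1)$, which is unbounded.

Finally, suppose that theorem 2.4.2(a) held with a constant $\beta\in(2/3,1]$. For three terminals, $L_1\ge\frac34L_3$ by [13], so we would have $L_2\ge\frac{3+\beta}4L_3$. This contradicts $L_2/L_3\le(11n+1)/(12n)$ on $G_n$ for large $n$, and completes the proof of theorem 2.4.2.

## 5. Conclusions and further research

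For three-terminal nets, the worst-case loss of the directed formulation against the explicit one is exactly 12/11. By the correspondence of Agarwal and Charikar [1], this is also the supremum of the throughput advantage of network coding for one source and two receivers in an undirected network.

For face nets of unrestricted size, the worst-case loss lies between 12/11 and 1.2965. Any better rounding of the simplex relaxation lowers the upper bound, through proposition 4.1.1. We have used no planarity in the rounding step, so a scheme designed for region graphs may do better still.

The next cases to examine are nets with four terminals in arbitrary graphs, and planar nets whose terminals lie on several faces. Our arguments do not cover either case.
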